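# A short proof of the Ekeland variational principles of Bao and Gutiérrez

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bao and Gutiérrez proved an Ekeland variational principle for extended-real-valued cyclically antimonotone bifunctions on complete metric spaces. The bifunction must be bounded above in its first argument for one value of the second, and must satisfy one of two semicontinuity conditions. We prove this theorem directly from the definitions, without constructing a potential function and without invoking another variational principle or a fixed point theorem. The idea is to order the space by paths of arbitrarily small cost. Their two main vector principles follow in a few lines, under the original boundedness and semicontinuity assumptions.

**KEYWORDS**

Ekeland variational principle; equilibrium problem; cyclically antimonotone bifunction; preorder; strong chain

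**AMS CLASSIFICATION**

58E30; 49J40; 49J27

## 1. Introduction

Oettli and Théra [1] extended Ekeland's principle [2] to bifunctions $h$ that satisfy the triangle inequality. That hypothesis makes the relation $h(x,y)+d(x,y)\le 0$ transitive, so the classical iteration can be applied to it. Castellani and Giuli [3] replaced the hypothesis by cyclical antimonotonicity, under which transitivity may fail. Vector versions were given in [4–6].

Bao and Gutiérrez [7] weakened the boundedness and semicontinuity assumptions and allowed the value $+\infty$. Their main scalar result is [7, Theorem 3.9], and their main vector results are [7, Theorems 4.12 and 4.17].

The scalar proof in [7], following [3], goes through a potential. An infimum over finite sequences, in the manner of Rockafellar [8], produces a function $g$ with $h(x,y)+g(x)\ge g(y)$. One shows that $g$ is bounded below and, separately for each of the two semicontinuity hypotheses, that it is strictly decreasingly lower-semicontinuous. One then applies an Ekeland principle for such functions (see [9]) and translates the conclusion back to $h$. That principle rests in turn on a generalization of the Dancs–Hegedüs–Medvegyev theorem [10].

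Our purpose is to remove these intermediate steps. We write $x\preceq y$ when $x$ can be joined to $y$ by finite paths along which the sum of $h+d$ is less than any prescribed positive number. Transitivity and passage to the limit then come from joining paths. Boundedness and the estimate on the location of the solution come from closing a path into a cycle.

Two ingredients are borrowed. The relation $\preceq$ is modelled on Easton's strong chains in topological dynamics [11]; see also [12]. The rule of always moving more than half as far as possible is a standard way to find maximal points; see [10] and, for this form of it, [13, Lemma 2.4]. Our contribution is to use $\preceq$ in place of the potential, a route we have not found in the literature. No result from these papers is used in our proofs.

Section 2 defines the preorder and proves the only lemma. Section 3 contains the scalar theorem, and Section 4 the two vector theorems.

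## 2. Preliminaries

Throughout, $(X,d)$ is a complete metric space. A *path* from $x$ to $y$ is a finite sequence $(u_0,\dots,u_k)$ in $X$ with $k\ge0$, $u_0=x$ and $u_k=y$. Its *length* is $\sum_{j=1}^k d(u_{j-1},u_j)$. Given $c:X\times X\to\mathbb R\cup\{+\infty\}$, its *cost* is $\sum_{j=1}^k c(u_{j-1},u_j)$.

**Definition 2.1.** We write $x\preceq y$ if, for every $\varepsilon>0$, some path from $x$ to $y$ has cost less than $\varepsilon$.

This relation is reflexive (take $k=0$) and transitive (join paths), and $c(x,y)\le0$ implies $x\preceq y$. By a *chain* we mean a finite sequence $y_0\preceq y_1\preceq\dots\preceq y_n$. Joining paths and using the triangle inequality for $d$ gives the following fact.

> (P) If a chain from $x$ to $y$ has length $L$, then for every $\varepsilon>0$ there is a path from $x$ to $y$ of cost less than $\varepsilon$ and length at least $L$.

**Lemma 2.2.** *Let $x_0\in X$ and suppose that:*

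*(A1) the chains starting at $x_0$ have uniformly bounded length;*

*(A2) if $z_n\to z$, with $z_n\preceq z_{n+1}$ and $z_n\ne z_{n+1}$ for all $n$, then $\liminf_n c(z_n,z)\le0$.*

*Then there is $\bar x\succeq x_0$ such that $c(\bar x,x)>0$ for all $x\ne\bar x$.*

**Proof.** For $x\succeq x_0$, put $r(x):=\sup\{d(x,y):x\preceq y\}$, which is finite by (A1). It suffices to find a zero of $r$. Suppose there is none, and choose successively $x_{n+1}\succeq x_n$ with $d(x_n,x_{n+1})>r(x_n)/2$. By (A1), $\sum_n d(x_n,x_{n+1})<+\infty$. Hence $r(x_n)\to0$ and $(x_n)$ converges to some $z$.

Fix $n$ and $\varepsilon>0$. By (A2), $c(x_m,z)<\varepsilon$ for some $m\ge n$. Appending $z$ to a path from $x_n$ to $x_m$ of cost less than $\varepsilon$ gives a path of cost less than $2\varepsilon$. Thus $x_n\preceq z$ for all $n$. If $z\preceq y$, then $d(x_n,y)\le r(x_n)\to0$, so $y=z$. Hence $r(z)=0$, a contradiction. □

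## 3. The principle for extended-real-valued bifunctions

**Definition 3.1** ([3,7]). A bifunction $h:X\times X\to\mathbb R\cup\{+\infty\}$ is *cyclically antimonotone* if, for all $k\ge0$ and $u_0,\dots,u_k\in X$,
$$h(u_0,u_1)+\dots+h(u_{k-1},u_k)+h(u_k,u_0)\ge0. \tag{1}$$

It makes no difference whether repeated points are allowed in (1), since a cycle with repetitions splits into cycles without them. The following statement is [7, Theorem 3.9].

**Theorem 3.2.** *Let $h:X\times X\to\mathbb R\cup\{+\infty\}$ be cyclically antimonotone, with $h(\cdot,\hat x)$ bounded above for some $\hat x\in X$. Suppose that one of the following holds:*

*(H1) if $z_n\to z$ and $h(z_{n+1},z_n)>0$ for all $n$, then $h(z_n,z)\le0$ for all $n$;*

*(H2) for each $x\in X$, $h(x,x)\le0$ and $h(\cdot,x)$ is upper semicontinuous at $x$.*

*Then, for each $x_0\in X$ with $h(\hat x,x_0)<+\infty$, there is $\bar x\in X$ such that*

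*(a) $d(x_0,\bar x)\le h(\bar x,x_0)$;*

*(b) $h(\bar x,x)+d(\bar x,x)>0$ for all $x\ne\bar x$.*

**Proof.** Take $c:=h+d$, and consider a chain of length $L$ from $x$ to $y$. Along a path given by (P), the sum of the values of $h$ is less than $\varepsilon-L$. Close this path into a cycle, either directly or through $\hat x$. Applying (1) and letting $\varepsilon\to0$ gives
$$L\le h(y,x)\qquad\text{and}\qquad L\le h(y,\hat x)+h(\hat x,x). \tag{2}$$
The second inequality, with $x=x_0$, yields (A1). The first shows that
$$x\preceq y\ \Longrightarrow\ d(x,y)\le h(y,x). \tag{3}$$

If $(z_n)$ and $z$ are as in (A2), then $h(z_{n+1},z_n)>0$ by (3). Either of (H1) and (H2) now gives $\limsup_n h(z_n,z)\le0$. Since $d(z_n,z)\to0$, (A2) holds. Lemma 2.2 provides $\bar x\succeq x_0$ satisfying (b), and (a) follows from (3). □

**Remark 1.** 1. The proof uses (H1) and (H2) only through a common consequence, which can therefore replace them:

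> (H) If $z_n\to z$ and $h(z_{n+1},z_n)>0$ for all $n$, then $\liminf_n h(z_n,z)\le0$.

2. Paths of cost at most $0$ would not suffice in Definition 2.1. On $X=[0,1]$, let $h(x,y)=y-x$ for $y>0$ and $h(x,0)=0$. This bifunction is bounded and satisfies (H2). It is cyclically antimonotone because $h(x,y)\ge y-x$. Since $c(x,x/2)=0$ for $x>0$, only $\bar x=0$ satisfies (b). Every path from $1$ to $0$ has positive cost, because $c\ge0$ and $c(x,0)=x$. Nevertheless $1\preceq0$, since the path $(1,\delta,0)$ costs $\delta$ for $0<\delta<1$.

## 4. The principles for vector bifunctions

Let $Y$ be a real locally convex Hausdorff space, $D\subset Y$ a closed convex cone and $q\in Y\setminus(-D)$. As in [7], write $y\le_D^q y'$ for $y'-y\in[0,+\infty)q+D$, and consider the Gerstewitz functional
$$\varphi(y):=\inf\{t\in\mathbb R: y\in tq-D\},\qquad \inf\emptyset:=+\infty .$$
It never takes the value $-\infty$. Indeed, if $t_nq-y\in D$ and $t_n\to-\infty$, then dividing by $|t_n|$ gives $-q\in D$ in the limit. The only other property we need is immediate from the definitions:
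$$y\le_D^q sq\ \Longrightarrow\ \varphi(y)\le s. \tag{4}$$

The next result is [7, Theorem 4.12], with its terminology written out.

**Theorem 4.1.** *Let $f:X\times X\to Y$ be such that $\varphi\circ f$ is cyclically antimonotone. Let $\hat x\in X$ and $M\in\mathbb R$ satisfy $f(x,\hat x)\le_D^q Mq$ for all $x\in X$. Suppose that one of the following holds:*

*(V1) if $z_n\to z$ and $f(z_{n+1},z_n)\not\le_D^q0$ for all $n$, then $f(z_n,z)\le_D^q0$ for all $n$;*

*(V2) for each $x\in X$, $f(x,x)\le_D^q0$, and for each $\varepsilon>0$ there is a neighborhood $U$ of $x$ such that, for $s\in\mathbb R$ and $u\in U$, $f(x,x)\le_D^q sq$ implies $f(u,x)\le_D^q(s+\varepsilon)q$.*

*Then, for each $x_0\in X$ with $f(\hat x,x_0)\in\mathbb Rq-D$, there is $\bar x\in X$ such that*

*(a) $d(x_0,\bar x)\le\varphi(f(\bar x,x_0))$;*

*(b) $f(\bar x,x)+d(\bar x,x)q\not\le_D^q0$ for all $x\ne\bar x$.*

**Proof.** Put $h:=\varphi\circ f$, so that $h(\hat x,x_0)<+\infty$. By (4), $h(\cdot,\hat x)\le M$ and (V1) implies (H1). Under (V2), we have $h(x,x)=0$ by (1) and (4), and the choice $s=0$ gives $h(\cdot,x)\le\varepsilon$ on $U$. So (V2) implies (H2).

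Take $\bar x$ from Theorem 3.2; then (a) holds. If (b) failed at some $x\ne\bar x$, then (4) would give $h(\bar x,x)\le-d(\bar x,x)$, contrary to Theorem 3.2(b). □

For the last theorem, $Y$ is any real linear space. Let $q\in Y\setminus\{0\}$ and $E\subset Y$ satisfy the conditions of [7]:

(E1) $0\in E$ and $E+E\subset E$;

(E2) $E+[0,+\infty)q\subset E$;

(E3) if $y+tq\in E$ for arbitrarily small $t\ge0$, then $y\in E$.

Write $y\le_E y'$ for $y'-y\in E$, and $y<_E^q y'$ for $y'-y\in(0,+\infty)q+E$. By (E1) and (E2), $\le_E$ is a preorder, its inequalities can be added, and $sq\le_E tq$ whenever $s\le t$.

The following statement is [7, Theorem 4.17], except that the boundedness condition (ii), assumed there at every point, is required only at $x_0$.

**Theorem 4.2.** *Let $f:X\times X\to Y$ and $g:X\to Y$ satisfy $g(y)-g(x)\le_E f(x,y)$ for all $x,y\in X$, and put*
$$S(x):=\{y\in X: g(y)+d(x,y)q\le_E g(x)\}.$$
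*Let $x_0\in X$ and suppose that:*

*(i) if $z_n\to z$ and $g(z_{n+1})<_E^q g(z_n)$ for all $n$, then $g(z)\le_E g(z_n)$ for all $n$;*

*(ii) there is $M\in\mathbb R$ such that $g(y)-g(x_0)\not\le_E Mq$ for all $y\in S(x_0)$.*

*Then there is $\bar x\in X$ such that*

*(a) $g(\bar x)+d(x_0,\bar x)q\le_E g(x_0)$;*

*(b) $d(x_0,\bar x)q\le_E g(x_0)-g(\bar x)\le_E f(\bar x,x_0)$;*

*(c) $f(\bar x,x)+d(\bar x,x)q\not\le_E0$ for all $x\ne\bar x$.*

**Proof.** Define
$$c(x,y):=\begin{cases}0&\text{if }y\in S(x),\\ d(x,y)&\text{if }y\notin S(x)\text{ and }g(y)\le_E g(x),\\ +\infty&\text{otherwise.}\end{cases}$$
Whenever $c(x,y)$ is finite, $g(y)+d(x,y)q\le_E g(x)+c(x,y)q$. Given a chain of length $L$ from $x$ to $y$, add these inequalities along a path provided by (P). This gives $g(y)+Lq\le_E g(x)+\varepsilon q$ for every $\varepsilon>0$. By (E3),
$$g(y)+Lq\le_E g(x). \tag{5}$$
In particular, $x\preceq y$ implies $y\in S(x)$.

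For $x=x_0$, (5) and (ii) force $L<-M$, which is (A1). If $(z_n)$ and $z$ are as in (A2), then $g(z_{n+1})<_E^q g(z_n)$ by (5). Hence (i) gives $c(z_n,z)\le d(z_n,z)\to0$, and (A2) holds.

Take $\bar x$ from Lemma 2.2. Then $\bar x\in S(x_0)$, which is (a), and (b) follows from (a) and the inequality between $g$ and $f$. If (c) failed at some $x\ne\bar x$, that same inequality would give $x\in S(\bar x)$. Then $c(\bar x,x)=0$, contrary to the choice of $\bar x$. □

**Remark 2.** The main simplification concerns Theorem 3.2, and through it Theorem 4.1. Lemma 2.2 and the inequalities (2) replace [7, Theorems 2.1, 2.3, 3.2 and 3.6], together with the transfer of boundedness and semicontinuity to the potential. In Theorem 4.1, the implication (4) also replaces [7, Lemmas 4.1, 4.10 and 4.11]. The gain in Theorem 4.2 is smaller, since $g$ is given there in advance: the proof needs neither scalarization nor the limit argument of [7, Lemma 4.15].
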